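# Constant or √n: A Dichotomy for Learning RUMs from Small Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) describes a population of users by a distribution over rankings of $n$ items. Each user picks her highest-ranked item from the slate she is shown. Chierichetti et al. (2024) proved that predicting choices on all slates to constant error requires, in the worst case, observing slates of size $\Theta(\sqrt n)$.

We determine which restrictions on the users' rankings remove this barrier. For every class of restrictions that is closed under deleting items, the answer depends on one parameter $d$, the *contour dimension*. If $d$ is finite, slates of size $d+2$ determine all choice probabilities exactly, and choices sampled on these slates suffice to learn them in polynomial time for fixed $d$. If $d$ is infinite, constant error requires slates of size $\Theta(\sqrt n)$, and no learner reaches error $\epsilon$ from $\mathrm{poly}(n,1/\epsilon)$ sampled choices, whatever slates it uses.

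As an application, suppose that utilities are affine in a $d$-dimensional user vector, with no additional noise. Then slates of size $d+2$ suffice for any number of items, even if the item embeddings and the user distribution are unknown. This bound is nearly tight.

## 1 Introduction

A recommender system shows a handful of items at a time, but its operator wants to know how users would choose from any part of the catalog. RUMs are the standard framework for this question. A RUM assigns to every slate a *winning distribution*, which is the law of the item that a random user picks from it.

Chierichetti et al. [2024] showed that the winning distributions on slates of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate all the others. With a large catalog, such slates do not fit on a page.

Their lower bound lets users hold arbitrary rankings, while most models of preference restrict them. Users and items may have low-dimensional embeddings, preferences may be single-peaked, or there may be few types of users. Which of these assumptions make small slates sufficient? One might expect a range of answers, with some assumptions calling for slates of size $\log n$ and others for $n^{1/4}$. We show that there are only two.

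**Our contributions.** A *domain* is a set of permitted rankings, and users may be distributed arbitrarily over it. We consider any *hereditary* class of domains, meaning an assumption that remains true when items are withdrawn. Its *contour dimension* is the supremum of the VC dimensions of the families "the set of items that a user prefers to $s$", over all its domains and items $s$. Our main result (Theorem 12) is the following dichotomy.

| | Contour dimension $d<\infty$ | Infinite contour dimension |
|---|---|---|
| Slate size for exact prediction | at most $d+2$ | at least $n-1$ |
| Slate size for constant error | at most $d+2$ | $\Theta(\sqrt n)$ |
| Learning from sampled choices | time $\mathrm{poly}(n,1/\epsilon)$ for fixed $d$, on slates of size at most $d+2$ | $n^{\Omega(\log n)}$ samples at error $1/(2n)$, even on arbitrary adaptive slates |

The algorithm in the finite case is non-adaptive, outputs a RUM, and does not know the domain. It also checks its own assumption: on an arbitrary RUM, with high probability it either rejects or is accurate on every slate. The lower bounds in the infinite case hold even if the domain is known. The two bounds on slate size also hold if users report their full ranking of each slate.

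For noiseless $d$-dimensional embedding models, we show that slates of size $d+2$ suffice. We also show that size $\Omega(d^{1-\delta})$ is necessary in the worst case for constant error, for every fixed $\delta>0$. The number of items is thus replaced by the dimension, but the square-root saving is lost.

These results concern restrictions on the *support* of a RUM. A model with full support, such as a multinomial logit, has contour dimension $n-1$.

**Overview of techniques.** Finite contour dimension means that certain patterns of comparisons never occur, and small slates reveal which. Each missing pattern gives a linear identity that reduces a slate to smaller ones. Applying these identities one at a time can amplify sampling errors exponentially. We avoid this with a reduction that passes from size $m$ to size $\sqrt m$ in a single step, at polynomial cost. Iterating it keeps the total cost polynomial.

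For the lower bounds, the difficulty is that an arbitrary domain may leak information. The relative order of two items could, for example, reveal whether $s$ is the user's favorite. We use Ramsey's theorem and a compactness argument to show that every hereditary class of infinite dimension contains distributions with no such leak (Lemma 10).

**Related work.** The $\sqrt n$ threshold goes back to the approximate inclusion–exclusion of Linial and Nisan [1990]. Reconstruction of RUMs, including those with few rankings, was studied by Farias et al. [2009] and Chierichetti et al. [2018]. Chierichetti et al. [2026] give near-linear algorithms for a single multinomial logit.

Exact short inclusion–exclusion formulas are known for halfspaces and balls [Naiman and Wynn, 1997]. These formulas depend on the geometry, which our learner does not have. For any $n$ sets with $N$ Venn regions, Goaoc et al. [2015] give a formula with $N^{O(\log^2 n)}$ terms, which is quasi-polynomial in our setting.

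We borrow several ideas. Lemma 5 is the linear-algebraic proof of the Sauer–Shelah lemma [Frankl and Pach, 1983; Smolensky, 1997]. The greedy step in Lemma 7 is in the style of Kleitman and Winston [1982], and resembles the treatment of heavy coordinates by Diakonikolas et al. [2025]. The representation of RUMs as flows comes from Fiorini's [2004] proof of the theorem of Falmagne [1978]. Our use of Ramsey's theorem follows the construction of spreading models [Brunel and Sucheston, 1974]. Theorem 11(c) adapts the statistical-query lower bound for parities [Blum et al., 1994].

**Organization.** Section 2 gives the definitions. Section 3 proves the upper bound on slate size, and Section 4 turns it into an algorithm. Section 5 proves the lower bounds and the dichotomy. Section 6 treats embedding models and other examples. Appendix A contains the one deferred proof.

## 2 Background

Let $U$ be a set of $n$ items, and let $[m]=\{1,\dots,m\}$. A *ranking* $\pi$ is a linear order on $U$, and $\pi|_S$ is its restriction to $S\subseteq U$.

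**Random utility models.** A RUM $R$ is a distribution over rankings. A *slate* is a non-empty set $S\subseteq U$, and $R_S(s)$ is the probability that $s$ is ranked highest in $S$. Given $S$, the MAX-SAMPLE oracle returns an independent draw from $R_S$.

Two RUMs *agree up to size $k$* if they have the same winning distribution on every slate of size at most $k$. They *strongly agree up to size $k$* if they give the same law to $\pi|_S$ for every such slate. An algorithm *learns $R$ to error $\epsilon$* if, with probability at least $2/3$, its output estimates all the numbers $R_S(s)$ simultaneously to within $\epsilon$.

**Definition 1 (Hereditary class).** A *domain* is a non-empty set of rankings of a finite item set. A class $\mathcal D$ of domains is *hereditary* if it is closed under renaming items and under restriction to a non-empty subset of the items. A *RUM from $\mathcal D$* is a RUM whose support is contained in some $D\in\mathcal D$.

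**Contour sets.** Let $C_s(\pi)$ be the set of items that $\pi$ ranks above $s$. A family $X$ of sets *shatters* $S$ if every subset of $S$ is a trace $x\cap S$ of some $x\in X$. The VC dimension of $X$ is the largest size of a shattered set.

**Definition 2 (Contour dimension).** The contour dimension $\mathrm{cd}(D)$ of a domain is the maximum, over items $s$, of the VC dimension of $\{C_s(\pi):\pi\in D\}$. For a RUM, $\mathrm{cd}(R)$ is the contour dimension of its support. For a class, $\mathrm{cd}(\mathcal D)=\sup_{D\in\mathcal D}\mathrm{cd}(D)$.

Throughout, $d\ge1$. Define $z_T(x)=\mathbf 1[x\cap T=\varnothing]$, so that $z_Tz_{T'}=z_{T\cup T'}$. For $s\notin T$,
$$R_{T\cup\{s\}}(s)=\mathop{\mathrm E}_{\pi\sim R}\big[z_T(C_s(\pi))\big].\tag{1}$$
For $A\subseteq S$, expanding $z_{S\setminus A}\prod_{t\in A}(1-z_{\{t\}})$ gives
$$\mathbf 1[x\cap S=A]=\sum_{B\subseteq A}(-1)^{|B|}\,z_{(S\setminus A)\cup B}(x).\tag{2}$$
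Hence slates of size at most $|S|+1$ determine the law of $C_s(\pi)\cap S$.

**Fact 3 (Sauer [1972], Shelah [1972]).** *A family of subsets of an $m$-element set with VC dimension at most $d$ has at most $(m+1)^d$ members.*

**Bounded indistinguishability.** We identify subsets of $[m]$ with bit strings. Two distributions on $\{0,1\}^m$ are *$k$-wise indistinguishable* if their marginals on every set of at most $k$ coordinates coincide. We use two approximate-degree lower bounds, stated in their dual form [Bogdanov et al., 2016].

**Fact 4.**

*(a) (Bogdanov et al. [2016]; see Chierichetti et al. [2024, Theorem 11].) For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $m$, there are $c\sqrt m$-wise indistinguishable distributions $\mu,\nu$ on subsets of $[m]$ with $\mu(\varnothing)-\nu(\varnothing)>1-\eta$.*

*(b) (Sherstov [2022, Theorem 1.2].) For every $\delta>0$ there are $c,w>0$ such that the following holds for all large $d$. There is a DNF $f$ on $d$ variables, with at most $w$ literals per term, and there are two $cd^{1-\delta}$-wise indistinguishable distributions under which the probabilities of $f=1$ differ by at least $1-2/d$.*

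## 3 Exact determination of a RUM

Let $X$ be a finite family of sets. A *$k$-expansion of $T$ on $X$* is a linear combination $\sum_S a_Sz_S$, over sets $S\subseteq T$ with $|S|\le k$, that equals $z_T$ at every $x\in X$. Its *weight* is $\sum_S|a_S|$. By (1), an expansion expresses a winning probability through smaller slates, and its weight bounds how much their errors are amplified.

**Lemma 5.** *If $X$ has VC dimension at most $d$, then every set $T$ has a $d$-expansion on $X$ of weight at most $2^{(d+1)|T|}$.*

*Proof.* We use induction on $|T|$, the case $|T|\le d$ being trivial. Choose $S\subseteq T$ of size $d+1$, and a set $A\subseteq S$ that is not a trace of $X$ on $S$. Multiplying (2) by $z_{T\setminus S}$ gives
$$\sum_{B\subseteq A}(-1)^{|B|}z_{(T\setminus A)\cup B}=0\quad\text{on }X.$$
The term with $B=A$ is $\pm z_T$. There are fewer than $2^{d+1}$ other terms, and each involves a proper subset of $T$. Apply the induction hypothesis to them. ∎

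The next theorem makes no assumption on the second RUM.

**Theorem 6 (Upper bound).** *Let $\mathrm{cd}(P)\le d$. If a RUM $Q$ agrees with $P$ up to size $d+2$, then $P_T=Q_T$ for every slate $T$.*

*Proof.* Fix $s$. For each $S\subseteq U\setminus\{s\}$ of size $d+1$, choose $A_S\subseteq S$ such that the event $C_s(\pi)\cap S=A_S$ has probability zero under $P$. By (1) and (2), it also has probability zero under $Q$.

Let $X$ consist of the sets $x\subseteq U\setminus\{s\}$ with $x\cap S\ne A_S$ for all these $S$. Then $X$ has VC dimension at most $d$, and it contains $C_s(\pi)$ almost surely under both RUMs. Take expectations in the expansion of $T\setminus\{s\}$ given by Lemma 5. By (1), $P_T(s)=Q_T(s)$. ∎

The weight in Lemma 5 is too large for learning from samples. We now make it polynomial. The first step uses only the size of $X$.

**Lemma 7.** *Let $K>1$, $N\ge1$, and let $h\ge0$ be an integer. Suppose that $|X|\le N$, $|X|<K^h$ and $|T|\le m$. Then $T$ has an $h(K\ln N+2)$-expansion on $X$ of weight at most $(2m+1)^h$.*

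*Proof.* We use induction on $h$. If $h=0$, then $X$ is empty and the empty combination works.

Let $h\ge1$. Start with $F=\varnothing$ and $Y=X$. While $Y$ is non-empty and some $t\in T\setminus F$ belongs to at least $|Y|/K$ members of $Y$, add $t$ to $F$ and delete those members. After $j$ steps we have $|Y|\le Ne^{-j/K}$. The process therefore stops with
$$|F|\le K\ln N+1,\qquad Y=\{x\in X:x\cap F=\varnothing\}.$$

Write $T\setminus F=\{t_1,\dots,t_r\}$ and $T_i=\{t_1,\dots,t_{i-1}\}$. Splitting according to the first $t_i$ that lies in $x$ gives the identity
$$z_T=z_F-\sum_{i=1}^r z_F\,(1-z_{\{t_i\}})\,z_{T_i}.$$
On $X$, the factor $z_F(1-z_{\{t_i\}})$ vanishes outside $Y_i=\{x\in Y:t_i\in x\}$. By the stopping rule, $|Y_i|\le|X|/K<K^{h-1}$. We may therefore replace $z_{T_i}$ by the expansion of $T_i$ on $Y_i$ given by the induction hypothesis.

Each resulting set has size at most $|F|+1+(h-1)(K\ln N+2)\le h(K\ln N+2)$. The weight is at most $1+2m(2m+1)^{h-1}\le(2m+1)^h$. ∎

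**Theorem 8 (Stable upper bound).** *For every $d$ there is a constant $c_d$ with the following property. If $X$ has VC dimension at most $d$, $m\ge1$ and $|T|\le m$, then $T$ has a $d$-expansion on $X$ of weight at most $c_d\,m^{10d}$.*

*Proof.* Choose $m_0\ge20$, depending only on $d$, such that for all $m\ge m_0$,
$$4d\big((m+1)^{1/3}\,d\ln(m+1)+2\big)\le\sqrt m.$$
Put $c_d=2^{(d+1)m_0}$. We use induction on $m$. Lemma 5 covers $m\le m_0$.

Let $m>m_0$. An expansion of $T$ depends only on the traces of $X$ on $T$, and by Fact 3 there are at most $N=(m+1)^d$ of them. Apply Lemma 7 to these traces with $K=(m+1)^{1/3}$ and $h=4d$. This gives a $\sqrt m$-expansion of $T$ of weight at most $(2m+1)^{4d}\le m^{5d}$.

By the induction hypothesis, every set in this expansion has a $d$-expansion on $X$ of weight at most $c_d(\sqrt m)^{10d}$. Substituting these expansions gives total weight at most $c_d\,m^{10d}$. ∎

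## 4 A reconstruction algorithm

The algorithm first finds patterns of comparisons that are almost absent from the data. It then fits a RUM that avoids them. It never computes an expansion, since Theorem 8 is needed only in the analysis.

**Theorem 9 (Proper learning algorithm).** *There is an algorithm that takes $d$ and $\epsilon,\delta\in(0,1)$ and makes non-adaptive MAX-SAMPLE queries on slates of size at most $d+2$. It runs in time $C_d\,n^{O(d)}\,\mathrm{poly}(1/\epsilon,\log(2/\delta))$, where $C_d$ depends only on $d$. For every RUM $R$, with probability at least $1-\delta$, both of the following hold.*

*(i) The algorithm either rejects, or outputs a RUM $P$ with at most $n^{d+1}$ rankings such that $\|P_T-R_T\|_1\le\epsilon$ for every slate $T$.*

*(ii) If $\mathrm{cd}(R)\le d$, the algorithm does not reject.*

*Proof.* Set
$$W=c_dn^{10d},\qquad \gamma=\frac{\epsilon}{6nW},\qquad \tau=\frac{\gamma}{(2n)^{d+2}}.$$

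*Step 1: estimate the small slates.* Query each slate of size at most $d+2$ a total of $O(\tau^{-2}\log(2n^{d+3}/\delta))$ times, and let $\widehat R$ denote the empirical winning distributions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates are within $\tau$ of the truth. Assume this from now on.

*Step 2: find missing patterns.* Consider an item $s$ and a set $S\subseteq U\setminus\{s\}$ of size $d+1$. Using (1) and (2), estimate $\Pr[C_s(\pi)\cap S=A]$ for every $A\subseteq S$. The error is at most $2^{d+1}\tau$. Choose a set $A_{s,S}$ whose estimate is at most $2^{d+1}\tau$, and reject if there is none. If $\mathrm{cd}(R)\le d$, some pattern has probability zero, so this step does not reject.

Do this for all $s$ and $S$, and define
$$X_s=\{x\subseteq U\setminus\{s\}:\ x\cap S\ne A_{s,S}\text{ for all }S\}.$$
This family has VC dimension at most $d$, so $|X_s|\le n^d$. To list it, process the items in order. Maintain the list of subsets of the processed items that satisfy every constraint contained in those items. Each such list has VC dimension at most $d$, and so has at most $n^d$ members.

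Call a ranking *good* if $C_s(\pi)\in X_s$ for all $s$. Each chosen pattern has true probability at most $2^{d+2}\tau$, and there are at most $n^{d+2}$ of them. Thus $\pi\sim R$ is good with probability at least $1-\gamma$. Let $R'$ be $R$ conditioned on being good. Its total variation distance from $R$ is at most $\gamma$.

*Step 3: fit a flow.* Build a directed acyclic graph with an edge $x\to x\cup\{s\}$ for every $s$ and every $x\in X_s$. It has at most $n^{d+1}$ edges. A path from $\varnothing$ to $U$ lists the items from best to worst, and these paths correspond exactly to the good rankings.

By linear programming, find a unit flow $q$ from $\varnothing$ to $U$ such that
$$\Big|\sum_{x\in X_s}q(x\to x\cup\{s\})\,z_S(x)-\widehat R_{S\cup\{s\}}(s)\Big|\le2\gamma$$
for all $s$ and all $S\subseteq U\setminus\{s\}$ with $|S|\le d$. The flow induced by $R'$ is feasible, by (1) and because $\tau+\gamma\le2\gamma$. (If Step 1 fails and the program is infeasible, the algorithm rejects.)

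Decompose $q$ into at most $n^{d+1}$ weighted paths, and output the corresponding RUM $P$. Under $P$, the event $C_s(\pi)=x$ has probability $q(x\to x\cup\{s\})$.

*Accuracy.* On slates of size at most $d+1$, the winning probabilities of $P$ and $R'$ differ by at most $4\gamma$. Under both RUMs, $C_s(\pi)$ lies in $X_s$. Theorem 8 and (1) therefore give $|P_T(s)-R'_T(s)|\le4\gamma W$ for every slate $T$ and every $s\in T$. Hence
$$\|P_T-R_T\|_1\le4\gamma Wn+2\gamma\le\epsilon.\qquad∎$$

## 5 Lower bounds

We now consider hereditary classes of infinite contour dimension. The next lemma lets us prescribe the set $x$ of items that beat a special item $0$. It does so in such a way that the ranking of a slate reveals nothing about $x$ outside that slate.

**Lemma 10 (Leak-free encoding).** *Let $\mathcal D$ be hereditary with $\mathrm{cd}(\mathcal D)=\infty$. For every $m\ge1$ there is a domain $D\in\mathcal D$ on $\{0,1,\dots,m\}$, together with a distribution $K_x$ on $D$ for each $x\subseteq[m]$, such that:*

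*(i) $C_0(\pi)=x$ almost surely under $K_x$;*

*(ii) for every $S\subseteq[m]$, the law of $\pi|_{S\cup\{0\}}$ under $K_x$ depends only on $x\cap S$.*

*Proof.* We first construct a domain $D\in\mathcal D$ and a distribution $\lambda$ on $D$ satisfying
$$\Pr_\lambda\big[\pi|_{S\cup\{0\}}=\sigma,\ C_0(\pi)\setminus S=B\big]=2^{|S|-m}\Pr_\lambda\big[\pi|_{S\cup\{0\}}=\sigma\big]\tag{3}$$
for every $S\subseteq[m]$, every $B\subseteq[m]\setminus S$ and every ranking $\sigma$ of $S\cup\{0\}$.

*Making all tuples alike.* Fix an integer $L\ge1$, and let $M$ be large in terms of $m$ and $L$. After restricting and renaming, $\mathcal D$ contains a domain on $\{0,\dots,M\}$ that has, for each $y\subseteq[M]$, a ranking $\pi^y$ with $C_0(\pi^y)=y$. Let $y$ be uniformly random.

For a tuple $I=(i_1<\dots<i_m)$ in $[M]$, restrict $\pi^y$ to $\{0,i_1,\dots,i_m\}$ and rename $i_\ell$ as $\ell$. Call the resulting ranking $\pi^y_I$, and call its law $\lambda_I$. Since $\mathcal D$ is hereditary, each $\lambda_I$ is supported on a domain in $\mathcal D$.

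Partition the distributions over rankings of $\{0,\dots,m\}$ into finitely many cells of total variation diameter at most $1/L$. Color $I$ by the cell containing $\lambda_I$. The number of colors depends only on $m$ and $L$. By Ramsey's theorem, for large enough $M$ there is a set $H\subseteq[M]$ of size $mL$ whose $m$-tuples all have the same color.

*Averaging over tuples.* Split $H$ into consecutive blocks $H_1<\dots<H_m$ of size $L$. Draw each $i_\ell$ uniformly from $H_\ell$, independently of the others and of $y$. Let $\bar\lambda$ be the law of $\pi^y_I$ for this random $I$.

Condition on $y$. The restriction of $\pi^y_I$ to $S\cup\{0\}$ then depends only on $(i_\ell)_{\ell\in S}$. For $\ell\notin S$, item $\ell$ beats $0$ exactly when $i_\ell\in y$. These events are independent of one another and of the restriction, and have probabilities $p_\ell=|y\cap H_\ell|/L$.

Over the choice of $y$ we have $\mathrm E|p_\ell-\frac12|\le1/(2\sqrt L)$. Also, two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. It follows that $\bar\lambda$ satisfies (3) up to an additive error of $m/(2\sqrt L)$.

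*Passing to a limit.* Fix any tuple $I_0$ in $H$, and write $\lambda^{(L)}=\lambda_{I_0}$. The law $\bar\lambda$ is an average of laws in the cell of $\lambda^{(L)}$, so the two are within total variation distance $1/L$. Thus $\lambda^{(L)}$ satisfies (3) up to an error of $m/(2\sqrt L)+2/L$, and it is supported on some $D^{(L)}\in\mathcal D$.

There are only finitely many domains on $\{0,\dots,m\}$. Hence, along a subsequence $L\to\infty$, the domain $D^{(L)}$ is a fixed $D$ and $\lambda^{(L)}$ converges. The limit $\lambda$ is supported on $D$ and satisfies (3) exactly.

*The encoding.* Taking $S=\varnothing$ in (3) shows that $C_0(\pi)$ is uniform under $\lambda$. Let $K_x$ be $\lambda$ conditioned on $C_0(\pi)=x$, so that (i) holds. By (3),
$$\Pr_{K_x}\big[\pi|_{S\cup\{0\}}=\sigma\big]=2^{|S|}\,\Pr_\lambda\big[\pi|_{S\cup\{0\}}=\sigma\big]\cdot\mathbf 1[C_0(\sigma)=x\cap S],$$
which proves (ii). ∎

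**Theorem 11 (Lower bounds).** *Let $\mathcal D$ be hereditary with $\mathrm{cd}(\mathcal D)=\infty$. For each $n\ge3$ there is a domain $D_n\in\mathcal D$ on $U=\{0,\dots,n-1\}$ with the following properties.*

*(a) For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$, two RUMs $P,Q$ on $D_n$ strongly agree up to size $c\sqrt n$ and satisfy $P_U(0)-Q_U(0)>1-\eta$.*

*(b) Two RUMs on $D_n$ strongly agree up to size $n-2$ but have different winning distributions on $U$.*

*(c) Let $1\le r\le n-1$ and $\epsilon<2^{-r}$. An algorithm that learns every RUM on $D_n$ to error $\epsilon$ needs at least $\frac13\sqrt{\binom{n-1}{r}/n}$ MAX-SAMPLE queries, even if it chooses arbitrary slates adaptively.*

*Proof.* Apply Lemma 10 with $m=n-1$. For a distribution $\mu$ on subsets of $[m]$, let $R^\mu=\mathrm E_{x\sim\mu}K_x$. Property (i) gives $R^\mu_U(0)=\mu(\varnothing)$. By property (ii), if $\mu$ and $\nu$ are $k$-wise indistinguishable, then $R^\mu$ and $R^\nu$ strongly agree up to size $k$.

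Part (a) now follows from Fact 4(a). For (b), let $\mu$ and $\nu$ be uniform on the sets of even and of odd size, respectively.

For (c), let $R^0$ be the RUM obtained from a uniform $x$, and write $\mathrm E_x$ for the uniform average. For an $r$-set $B\subseteq[m]$, put $\chi_B(x)=(-1)^{|x\cap B|}$. Let $R^{B,\pm}$ be the RUM obtained from the density $1\pm\chi_B$.

Item $0$ wins in $B\cup\{0\}$ with probability $2^{1-r}$ under $R^{B,+}$, and with probability $0$ under $R^{B,-}$. No output is accurate for both. So, for every $B$, the learner's transcripts (including its coins) under these two RUMs are at total variation distance at least $1/3$.

Fix a slate $S$, and let $p_w(x)$ be the probability that $w$ wins in $S$ under $K_x$. The total variation distance between $R^{B,\pm}_S$ and $R^0_S$ is
$$\Delta(S,B)=\frac12\sum_{w\in S}\big|\mathrm E_x[p_w\chi_B]\big|.$$
Let $B$ be uniform among the $N=\binom mr$ possible sets. The functions $\chi_B$ are orthonormal, $p_w^2\le p_w$, and $\sum_wp_w=1$. Bessel's inequality and Cauchy–Schwarz give
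$$\mathrm E_B\,\Delta(S,B)\le\frac12\sum_{w\in S}\sqrt{\frac{\mathrm E_x[p_w]}{N}}\le\frac12\sqrt{\frac nN}.$$

Suppose the learner makes at most $q$ queries. Couple a run on $R^{B,\pm}$ with a run on $R^0$, using the same coins and maximally coupled answers until the first disagreement. The runs differ with probability at most $\mathrm E\sum_i\Delta(S_i,B)$, where the $S_i$ are the slates of the run on $R^0$. The law of these slates does not depend on $B$. Averaging over $B$ and using the triangle inequality gives $1/3\le q\sqrt{n/N}$. ∎

We can now state the main result. Let $k_{\mathcal D}(n,\epsilon)$ be the least $k$ with the following property: if two RUMs from $\mathcal D$ on the same $n$ items agree up to size $k$, then all their winning probabilities differ by at most $\epsilon$.

**Theorem 12 (Dichotomy).** *Let $\mathcal D$ be a hereditary class.*

*(i) If $\mathrm{cd}(\mathcal D)\le d<\infty$, then $k_{\mathcal D}(n,0)\le d+2$ for all $n$. Moreover, RUMs from $\mathcal D$ can be learned to error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$, using MAX-SAMPLE queries on slates of size at most $d+2$.*

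*(ii) If $\mathrm{cd}(\mathcal D)=\infty$, then $k_{\mathcal D}(n,\epsilon)=\Theta(\sqrt n)$ for every fixed $\epsilon\in(0,1)$, and $k_{\mathcal D}(n,0)\ge n-1$ for $n\ge3$. Moreover, learning RUMs from $\mathcal D$ to error $1/(2n)$ requires $n^{\Omega(\log n)}$ MAX-SAMPLE queries, on slates of any size.*

*Proof.* Part (i) follows from Theorems 6 and 9. In part (ii), the upper bound $O(\sqrt n)$ holds for all RUMs [Chierichetti et al., 2024, Theorem 3]. The lower bounds follow from Theorem 11, with $\eta=1-\epsilon$ in (a) and $r=\lfloor\log_2n\rfloor$ in (c). ∎

### 5.1 Lower bounds in finite dimension

Three features of the finite case cannot be avoided: the slate size $d+2$, an exponent linear in $d$, and sensitivity to a small fraction of users outside the domain. The proof is in Appendix A.

**Proposition 13.**

*(a) For every $d$, there are two RUMs of contour dimension at most $d$ on $d+2$ items that strongly agree up to size $d+1$ but have different winning distributions on the full slate.*

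*(b) Let $r$ divide $n-1$ and let $\epsilon<2^{-r}$. Learning every RUM of contour dimension at most $2r+1$ to error $\epsilon$, from slates of size at most $k$, requires at least $\frac13\big(\frac{n-1}{k}\big)^r$ MAX-SAMPLE queries.*

*(c) For every fixed $k$ and infinitely many $n$, there are two RUMs that strongly agree up to size $k$ and differ by $1-O(n^{-1/k})$ in some winning probability. Each is within total variation distance $O(n^{-1/k})$ of a RUM of contour dimension at most $3$.*

## 6 Embedding models and other domains

In a *$d$-dimensional embedding model*, item $i$ has a vector $v_i\in\mathbb R^d$ and a bias $b_i\in\mathbb R$. A user draws $\theta\in\mathbb R^d$ and ranks the items by the utilities
$$u_i(\theta)=b_i+\langle\theta,v_i\rangle.$$
The distribution of $\theta$ is arbitrary, provided that ties have probability zero. This covers inner-product recommenders and linear pure characteristics models of demand [Berry and Pakes, 2007]. It also covers ideal-point models, because $-\|\theta-v_i\|^2$ has this form up to a term that does not depend on $i$.

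**Theorem 14 (Embedding models).**

*(i) Every $d$-dimensional embedding model has contour dimension at most $d$. Theorems 6 and 9 therefore apply to it, with no knowledge of the vectors, the biases or the distribution of $\theta$.*

*(ii) For every fixed $\delta>0$ and all large $d$, there are two $d$-dimensional embedding models that strongly agree up to size $\Omega(d^{1-\delta})$ but differ by at least $1-2/d$ in some winning probability. The two models have the same vectors and biases.*

*Proof.* (i) Fix $s$ and a set $S$ of $d+1$ other items. There are coefficients $a_t$, not all zero, with $\sum_{t\in S}a_t(v_t-v_s)=0$. Then $\sum_{t\in S}a_t(u_t(\theta)-u_s(\theta))$ does not depend on $\theta$. After negating the coefficients if necessary, this constant is at most zero. A user whose contour set has trace $\{t:a_t>0\}$ on $S$ would make the sum positive. So $S$ is not shattered.

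(ii) Take the DNF $f$ and the two distributions of $\theta\in\{0,1\}^d$ from Fact 4(b). Number the terms of $f$ by $1,\dots,m$, and define
$$u_0=-\frac12,\qquad u_t(\theta)=\frac{t}{4m}-\#\{\text{literals of term }t\text{ that }\theta\text{ falsifies}\}.$$
These utilities are affine in $\theta$ and never tie. Item $t$ beats item $0$ exactly when term $t$ is satisfied, so $0$ wins the full slate exactly when $f(\theta)=0$. The ranking of a slate of size $j$ depends on at most $jw$ coordinates of $\theta$. The two models therefore strongly agree up to size $cd^{1-\delta}/w$. ∎

Other domains are just as easy to classify.

* **Few user types.** A domain with $N$ rankings has contour dimension at most $\log_2N$.
* **Single-peaked preferences.** Here the items lie on a line, and both $C_s(\pi)$ and $C_s(\pi)\cup\{s\}$ are intervals. Two items on opposite sides of $s$ cannot both beat it. Of two items on the same side, the farther beats $s$ only if the nearer does. The contour dimension is thus at most $1$, so triples suffice even when the line is unknown.
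* **Top-or-bottom preferences.** Start with item $0$, and insert $1,\dots,n-1$ in turn at either the top or the bottom. Every subset of the other items occurs as $C_0(\pi)$. Any hereditary class containing these domains therefore needs slates of size $\Theta(\sqrt n)$.

The last two domains both have $2^{n-1}$ rankings, so the number of permitted rankings does not decide which side of the dichotomy a class falls on.

## 7 Conclusions

A hereditary restriction on rankings either makes slates of constant size sufficient or leaves the $\sqrt n$ barrier intact. The contour dimension decides which. It also decides whether learning from sampled choices is possible in time $\mathrm{poly}(n,1/\epsilon)$.

We have not determined the sample complexity of the infinite case when slates are unrestricted. In particular, our superpolynomial bound needs an error that tends to zero. It would also be useful to characterize the assumptions on the *probabilities* of rankings that make small slates sufficient, since these would cover models with logit noise. Proposition 13(c) shows that being close to a low-dimensional model is not enough by itself.

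## A Missing proofs

*Proof of Proposition 13.*

**(a)** Draw $A\subseteq\{3,\dots,d+2\}$ uniformly. Rank $A$ first, in index order, then items $1$ and $2$, and then the remaining items in index order. The RUM $P$ puts $1$ above $2$ exactly when $|A|$ is even. The RUM $Q$ does so exactly when $|A|$ is odd.

Under either RUM, the contour sets of item $1$ all have sizes of one parity, and so do those of item $2$. Every other item has $1$ and $2$ on the same side of it. Hence no item's contour sets shatter the other $d+1$ items, and both RUMs have contour dimension at most $d$.

On a slate that omits $1$ or $2$, the two rules give the same ranking. On a slate that omits some $t\ge3$, toggling the membership of $t$ in $A$ exchanges the two rules. So $P$ and $Q$ strongly agree up to size $d+1$. On the full slate, item $1$ wins with probability $2^{-d}$ under $P$ and never under $Q$.

For the remaining parts, let $m=n-1$. For $x\subseteq[m]$, let $\rho_x$ be the ranking that lists $x$ in index order, then $0$, and then the other items in index order. Suppose that a RUM uses only rankings $\rho_x$ with $|x|\le r$. Every contour set of an item $s$ is then within Hamming distance $r$ of either $\varnothing$ or $\{0,\dots,s-1\}$. Two balls of radius $r$ cannot cover a cube of dimension $2r+2$, so the contour dimension is at most $2r+1$.

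**(b)** Split $[m]$ into $r$ equal blocks, and independently mark one uniformly random item in each. Let $x$ be a uniformly random subset of the marked items, of even size under $P$ and of odd size under $Q$. The user's ranking is $\rho_x$. Item $0$ wins the full slate with probability $2^{1-r}$ under $P$ and never under $Q$.

Condition on the marks. If a slate misses some marked item, its ranking has the same law under $P$ and $Q$. A slate of size at most $k$ with $k_i$ items in block $i$ contains all the marks with probability $\prod_i(k_ir/m)$, which is at most $(k/m)^r$ by the AM–GM inequality. After $q$ adaptive queries, the two transcripts are therefore at total variation distance at most $q(k/m)^r$. Learning requires this distance to be at least $1/3$.

**(c)** Let $m=L^k$ for a large integer $L$. Consider the $k+2$ numbers $0,1,L,\dots,L^k$. For each such number $t$, put $w_t=\prod_{t'\ne t}(t-t')^{-1}$, where $t'$ ranges over the other numbers. By Lagrange interpolation, $\sum_tw_t\,p(t)=0$ for every polynomial $p$ of degree at most $k$.

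The positive and negative parts of $w$ therefore have equal mass. Normalizing them gives two distributions of $t$ with the same first $k$ moments. Given $t$, let $x$ be a uniformly random $t$-subset of $[m]$. The probability of any given trace on a set of at most $k$ items is a polynomial in $t$ of degree at most $k$. So the two laws of $\rho_x$ strongly agree up to size $k$.

Let $\Pi=\prod_{i=1}^kL^i$. Then $|w_0|=1/\Pi$ and $|w_1|=(1+O(1/L))/\Pi$, and these two weights have opposite signs. For $t=L^a$ with $a\ge1$,
$$\frac1{|w_t|}=L^a(L^a-1)\prod_{i\in[k]\setminus\{a\}}|L^a-L^i|\ \ge\ (1-O(1/L))\,L^a\,\Pi.$$
Thus, with probability $1-O(1/L)$, one RUM has $x=\varnothing$ and the other has $|x|=1$. Their probabilities that $0$ wins the full slate differ by $1-O(1/L)$. Conditioned on these events, both have contour dimension at most $3$. Since $L=(n-1)^{1/k}$, the claim follows. ∎
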